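# A short proof of the asymptotic normality of the GEEE estimator, using a count of sign changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized expectile estimating equations (GEEE) of Barry, Oualkacha and Charpentier fit expectile regressions to longitudinal data under a working correlation. The main theorem for this method states that the estimator is asymptotically normal. We derive it from one elementary inequality, Lyapunov's central limit theorem and the contraction principle. The proof needs no preliminary consistency result, stochastic equicontinuity lemma or convexity lemma. It gives existence and local uniqueness of the estimator at the same time, and it uses moments of order $2+\nu$ instead of $4+\nu$. We make explicit one condition missing from the original statement: the errors must not accumulate at zero. The statement is false without this condition, and for the usual working correlations with an intercept, the condition is necessary.

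**Keywords:** Expectile regression, GEE, working correlation, longitudinal data, asymptotic normality, contraction.

## 1 Introduction

Repeated measurements on a subject are dependent, and their spread often changes with the regressors. The generalized estimating equations (GEE) of Liang and Zeger (1986) deal with the first feature, and the expectile regression of Newey and Powell (1987) deals with the second. Barry et al. (2018) joined the two in the GEEE. Their main result, Theorem 3, is the joint asymptotic normality of the estimator at several expectiles under a general working correlation. Their Theorem 1 is the special case of working independence.

Two features of the estimating function obstruct a routine proof: 1. It is not differentiable where a residual vanishes; and 2. With a non-diagonal working correlation, it need not be monotone or a gradient.

The available methods meet these obstacles in different ways. The convexity method of Hjort and Pollard (1993) tolerates the lack of smoothness, but it requires a convex objective, as under working independence. The contraction method of Yuan and Jennrich (1998), reviewed by Jacod and Sørensen (2018), requires no objective, but its theorems assume continuous differentiability. The theory of non-smooth estimating equations (Huber, 1967; He and Shao, 1996; van der Vaart, 1998, Theorem 5.21) handles both obstacles. In that theory one establishes consistency, differentiates the expected estimating function, and bounds the centered process uniformly by chaining or bracketing. The proofs of Barry et al. (2018) are in a supplement, which we have not seen and do not use.

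In this paper, we replace those three steps by a count. The estimating function is piecewise linear, and its slope changes only when a residual changes sign. Near the true parameter, this can happen only to observations with a small error. The proportion of small errors therefore bounds the change of slope over an entire ball. This proportion is a single random variable, so Markov's inequality controls it, and the contraction method applies with no smoothness assumption.

Both ingredients have precedents. Bounding a change of weight by the indicator of a small error goes back at least to the treatment of the covariance estimator in Newey and Powell (1987). Holzmann and Klar (2016) use such a bound for sample expectiles, to verify the hypotheses of a theorem of Arcones (2000). The fixed-point map is the one in Jacod and Sørensen (2018). Our observation is that these two devices are enough for the whole GEEE theorem.

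The original statement needs care on two points. First, if the error laws may vary arbitrarily between subjects, it is false (Example 1). We add a condition, **B4**, which is automatic for identically distributed continuous errors and for uniformly bounded densities. For models with an intercept and an independent, exchangeable or AR(1) working correlation, the conclusion of the theorem itself implies **B4**. This parallels the finding of Holzmann and Klar (2016) that an atom at the expectile destroys normality. Second, the equations can have inconsistent roots (Example 2), so a root must be specified. Our theorem covers every $\sqrt N$-consistent root, the root found by the reweighting iteration and, for the error laws just mentioned, every consistent root.

Section 2 sets up the model, Section 3 states the results, Section 4 gives the two examples and Section 5 concludes. All proofs are in the **Appendix**. The proof of the main theorem is Section A.1, which depends on no other result of the paper.

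## 2 Models and Methods

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\otimes$ for the Kronecker product, $\mathbf 1$ for a vector of ones and $\mathbb 1(\cdot)$ for an indicator. We put $u^+=\max(u,0)$. Limits are taken as $n\to\infty$.

### 2.1 Expectile model for longitudinal data

For $\tau\in(0,1)$, let
$$\psi_\tau(u)=|\tau-\mathbb 1(u\le 0)|,\qquad \varphi_\tau(u)=\psi_\tau(u)\,u=\int_0^u\psi_\tau(v)\,dv .$$
Subject $i\le n$ has a response vector $y_i\in\mathbb R^{m_i}$ and an $m_i\times p$ design matrix $X_i$ with rows $x_{it}^{\mathsf T}$. The sizes $m_i$ are bounded by a fixed $m$, and $N=\sum_i m_i$. The regressors are treated as fixed. If they are random, all statements are read conditionally on them.

Fix levels $\tau_1,\dots,\tau_q$. The model says that the error $\varepsilon_{itk}=y_{it}-x_{it}^{\mathsf T}\beta_{\tau_k}$ has $\tau_k$-expectile zero, that is,
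$$\mathbb E\,\varphi_{\tau_k}(\varepsilon_{itk})=0. \tag{1}$$
The true vectors $\beta_{\tau_1},\dots,\beta_{\tau_q}$ are stacked into $\beta\in\mathbb R^{pq}$.

### 2.2 GEEE for a sequence of expectiles

Let $W=\operatorname{diag}(w_1,\dots,w_q)$ hold the weights of the levels, and let $V_i=\operatorname{diag}(V_{i\tau_1},\dots,V_{i\tau_q})$ hold the working covariances. The $V_i$ are nonrandom and positive definite, with $\sup_i\|V_i^{-1}\|<\infty$. This bound is implicit in the usual specification, where finitely many correlation matrices occur and the working variances stay away from zero. Estimated $V_i$ are treated in Theorem 3.

Put $\varepsilon_i(b)=\mathbf 1_q\otimes y_i-(I_q\otimes X_i)b$ and $\varepsilon_i=\varepsilon_i(\beta)$. Let $\Psi(\cdot)$ be the diagonal matrix obtained by applying $\psi_{\tau_k}$ to the entries of the $k$-th block of its argument. The GEEE are
$$S(b)=\sum_{i=1}^n (W\otimes X_i)^{\mathsf T}V_i^{-1}\Psi(\varepsilon_i(b))\,\varepsilon_i(b)=0. \tag{2}$$

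We write (2) row by row. Let $j=(i,t,k)$ run over the $qN$ errors $\varepsilon_j$, and let $\tau_j,\psi_j,\varphi_j$ refer to the level $\tau_k$. Let $x_j^{\mathsf T}$ and $z_j^{\mathsf T}$ be the corresponding rows of $I_q\otimes X_i$ and of $V_i^{-1}(W\otimes X_i)$. Define
$$s(h)=\frac{S(\beta+h)}{N}=\frac1N\sum_j z_j\,\varphi_j(\varepsilon_j-x_j^{\mathsf T}h),\qquad 
H(h)=\frac1N\sum_j \psi_j(\varepsilon_j-x_j^{\mathsf T}h)\,z_jx_j^{\mathsf T}.$$

The independent estimator $\widehat\beta_I$ solves (2) with $V_i=I$. For given $V_i$, the iteratively reweighted least squares algorithm of Barry et al. (2018) starts from $\widehat\beta_I$. Its iterates are $\beta+h^{(l)}$, where
$$h^{(0)}=\widehat\beta_I-\beta,\qquad h^{(l+1)}=h^{(l)}+H(h^{(l)})^{-1}s(h^{(l)}). \tag{3}$$

## 3 Asymptotic properties

### 3.1 Conditions

Throughout, we assume model (1) and $\sup_j\mathbb E|\varepsilon_j|^{2+\nu}<\infty$ for some $\nu>0$. The first three conditions below are those of Barry et al. (2018).

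**B1.** The subjects are independent. We write $\Sigma_i=\operatorname{Var}[\Psi(\varepsilon_i)\varepsilon_i]$.

**B2.** The following limits exist and are positive definite:
$$D_1=\lim \frac1N\sum_i (W\otimes X_i)^{\mathsf T}V_i^{-1}\,\mathbb E[\Psi(\varepsilon_i)]\,(I_q\otimes X_i)=\lim \mathbb E H(0),$$
$$D_0=\lim \frac1N\sum_i (W\otimes X_i)^{\mathsf T}V_i^{-1}\Sigma_iV_i^{-1}(W\otimes X_i)=\lim\operatorname{Var}[\sqrt N s(0)].$$

**B3.** There is a constant $M$ with $\|x_{it}\|<M$ for all $i,t$.

**B4.** For every $K>0$, we have $G_n(K/\sqrt N)\to0$, where
$$G_n(\delta)=\frac1N\sum_j|2\tau_j-1|\;\mathbb P(|\varepsilon_j|\le\delta).$$

We use only the invertibility of $D_1$, and do not require it to be symmetric. Condition **B4** places no restriction at the level $1/2$. It follows from the stronger property
$$G_n(\delta_n)\to0\quad\text{whenever }\delta_n\to0. \tag{4}$$
Property (4) holds if the errors have uniformly bounded densities near zero. It also holds if, up to scale factors bounded away from zero, they have finitely many marginal laws, none with an atom at zero. For i.i.d. subjects with random regressors and a conditionally continuous response, it holds for almost every design, by the strong law applied to $G_n(1/l)$ for $l=1,2,\dots$.

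We call a sequence of radii $r_n$ *admissible* if
$$\sqrt N\,r_n\to\infty\qquad\text{and}\qquad G_n(Mr_n)\to0 .$$
Under **B4** such radii exist: take $r_n=K_n/\sqrt N$ with $K_n\to\infty$ slowly enough.

### 3.2 The independent GEEE

We first record the rate of the starting value of the algorithm. It serves only to identify the computed root.

**Proposition 1.** *Under **B1**–**B3**, the estimator $\widehat\beta_I$ exists and is unique for all large $n$, and $\widehat\beta_I-\beta=O_p(N^{-1/2})$.*

### 3.3 The general GEEE estimator

The next statement is the main theorem.

**Theorem 1.** *Assume **B1**–**B4**, and let $r_n$ be admissible. With probability tending to one, equation (2) has exactly one root $\widehat\beta$ with $\|\widehat\beta-\beta\|\le r_n$. Moreover,*
$$\sqrt N(\widehat\beta-\beta)=D_1^{-1}\frac{S(\beta)}{\sqrt N}+o_p(1)\ \xrightarrow{d}\ \mathcal N\big(0,\;D_1^{-1}D_0(D_1^{-1})^{\mathsf T}\big).$$

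When $D_1$ is symmetric, the covariance is $D_1^{-1}D_0D_1^{-1}$, as printed by Barry et al. (2018). In general the transpose is needed.

Every $\sqrt N$-consistent sequence of roots lies in the ball, and so equals $\widehat\beta$, with probability tending to one. Under (4), the same is true of every consistent sequence of roots, since $r_n$ may then tend to zero as slowly as we please. When $V_i=I$, Proposition 1 identifies $\widehat\beta$ with $\widehat\beta_I$, which gives the normality of the independent estimator. For general $V_i$, the root $\widehat\beta$ is the one that the algorithm finds.

**Theorem 2.** *Assume **B1**–**B4**. With probability tending to one, iteration (3) is well defined and $\beta+h^{(l)}\to\widehat\beta$ as $l\to\infty$. Each step reduces the distance to $\widehat\beta$ by at least one half.*

In practice, $V_i=V_i(\theta_0)$ for an unknown finite-dimensional $\theta_0$, and one uses $\widehat V_i=V_i(\widehat\theta)$. Either of the following conditions is sufficient.

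**C1.** The family $\{V_i(\cdot)\}$ contains finitely many distinct functions, each continuous at $\theta_0$, and $\widehat\theta\xrightarrow{p}\theta_0$.

**C2.** Near $\theta_0$, the functions $V_i(\cdot)^{-1}$ have first and second derivatives bounded uniformly in $i$, and $\widehat\theta-\theta_0=o_p(N^{-1/4})$.

Under **C2**, the parameter $\theta$ may include $\beta$, which allows for a variance function. In both cases $\widehat\theta$ may depend on the data in any way, including through $\widehat\beta$.

**Theorem 3.** *Assume **B1**–**B4** and either **C1** or **C2**. Then Theorem 1 holds, with the same limit, when $\widehat V_i$ replaces $V_i$ in (2). Let $\widehat g_i$ be the $i$-th summand of the resulting $S(\widehat\beta)$, let $\widehat D_0=N^{-1}\sum_i\widehat g_i\widehat g_i^{\mathsf T}$, and let $\widehat D_1$ be $H(\widehat\beta-\beta)$ computed with $\widehat V_i$. Then $\widehat D_0\xrightarrow{p}D_0$ and $\widehat D_1\xrightarrow{p}D_1$, so the sandwich covariance estimator is consistent.*

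Our last result is a converse to Theorem 1.

**Theorem 4.** *Assume **B1**–**B3**. Suppose that the first coordinate of every $x_{it}$ is $1$, and that all entries of the vectors $V_{i\tau_k}^{-1}\mathbf 1$ are at least some $c>0$. Let $\widetilde\beta$ solve (2) with probability tending to one. If $\sqrt N(\widetilde\beta-\beta)$ has a centered nonsingular normal limit, then **B4** holds.*

The assumption on $V_{i\tau_k}$ is met by the independent, exchangeable and AR(1) structures with constant working variance. For correlation parameter $\alpha$, the row sums of the inverse correlation matrix are $1/(1+(m_i-1)\alpha)$ in the exchangeable case. In the AR(1) case with $m_i\ge2$, they are $1/(1+\alpha)$ or $(1-\alpha)/(1+\alpha)$.

## 4 Examples

In both examples, $p=q=1$, $W=1$ and $\tau=0.9$. The variables $\xi,\xi_i,\xi_{it}$ are i.i.d. normal with variance one, shifted to have $\tau$-expectile zero.

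**Example 1 (B4 cannot be omitted).** Take $m_i=1$ and $X_i=V_i=1$. Let $\varepsilon_i=\xi_i$ for odd $i$, and $\varepsilon_i=\xi_i/i$ for even $i$. The responses are continuous, and the error moments of each order are bounded in $i$. Conditions **B1**–**B3** hold with $D_1=\mathbb E\psi_\tau(\xi)$ and $D_0=\frac12\mathbb E\varphi_\tau(\xi)^2$.

For even $i\ge n/2$, we have $\mathbb P(|\varepsilon_i|\le n^{-1/2})\ge\mathbb P(|\xi|\le\sqrt n/2)\to1$, so **B4** fails. By Theorem 4, the unique root of (2) does not have the normal limit asserted in Theorems 1 and 3 of Barry et al. (2018).

**Example 2 (a root must be specified).** Take $m_i=2$, $\varepsilon_{it}=\xi_{it}$, and
$$X_i=\begin{pmatrix}-1\\3\end{pmatrix},\qquad V_i^{-1}=\begin{pmatrix}3&2\\2&3\end{pmatrix}.$$
This is an exchangeable structure with $\alpha=-2/3$, and **B1**–**B4** hold. Put
$$\lambda(h)=2\,\mathbb E s(h)=3\,\mathbb E\varphi_\tau(\xi+h)+7\,\mathbb E\varphi_\tau(\xi-3h).$$
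Then $\lambda(0)=0$ and $\lambda'(0)=-18\,\mathbb E\psi_\tau(\xi)<0$, while $\lambda(h)/h\to 2.7-2.1>0$ as $h\to+\infty$. Hence $\lambda(a)<0<\lambda(b)$ for some $0<a<b$. By the law of large numbers and the continuity of $s$, equation (2) has a root in $[\beta+a,\beta+b]$ with probability tending to one.

## 5 Conclusion

Near the true parameter, the departure of the GEEE from linearity is bounded by the proportion of small errors. This bound gives existence, local uniqueness and asymptotic normality in one argument, for every working correlation. It also gives the convergence of the reweighting iteration and the consistency of $\widehat D_1$.

Two limits of the supplementary results should be noted. Theorem 2 keeps the working covariance fixed during the iteration. Theorem 4 establishes the necessity of **B4** only for models with an intercept and positive row sums of $V_{i\tau_k}^{-1}$.

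## Appendix: Proofs

Put $L=\sup_j\|z_j\|$, which is finite by **B3** and the bound on $V_i^{-1}$. Let $g_i$ be the $i$-th summand of $S(\beta)$.

### A.1 Proof of Theorem 1

**Step 1: counting sign changes.** Let $|a|,|a'|\le\delta$. If $|e|>\delta$, then $e-a$ has the sign of $e$. Hence, for every real $e$,
$$|\psi_\tau(e-a)-\psi_\tau(e)|\le|2\tau-1|\,\mathbb 1(|e|\le\delta).$$
Integrating this bound between $a'$ and $a$ gives
$$|\varphi_\tau(e-a)-\varphi_\tau(e-a')+\psi_\tau(e)(a-a')|\le|2\tau-1|\,\mathbb 1(|e|\le\delta)\,|a-a'|.$$
Let $h,h'$ lie in the ball $B_n=\{\|h\|\le r_n\}$. Apply both bounds with $e=\varepsilon_j$, $a=x_j^{\mathsf T}h$, $a'=x_j^{\mathsf T}h'$ and $\delta=Mr_n$, and sum over $j$. We obtain
$$\|H(h)-D_1\|\le\eta_n,\qquad \|s(h)-s(h')+D_1(h-h')\|\le\eta_n\|h-h'\|, \tag{5}$$
where
$$\eta_n=\|H(0)-D_1\|+\frac{LM}{N}\sum_j|2\tau_j-1|\,\mathbb 1(|\varepsilon_j|\le Mr_n).$$

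**Step 2: limits at the true parameter.** Each entry of $NH(0)$ is a sum of $n$ independent, uniformly bounded terms. The entries of $H(0)$ thus have variance $O(1/N)$, and $H(0)\xrightarrow{p}D_1$ by **B2**. The second term of $\eta_n$ is nonnegative, with mean $LM\,G_n(Mr_n)\to0$. Therefore $\eta_n\xrightarrow{p}0$.

The $g_i$ are independent, and they are centered by (1). Also, $\sum_i\mathbb E\|g_i/\sqrt N\|^{2+\nu}=O(N^{-\nu/2})$. Lyapunov's theorem and **B2** give
$$\sqrt N\,s(0)=N^{-1/2}\sum_i g_i\xrightarrow{d}\mathcal N(0,D_0). \tag{6}$$

**Step 3: the root.** The zeros of $s$ are the fixed points of $T(h)=h+D_1^{-1}s(h)$. By (5), $T$ is Lipschitz on $B_n$ with constant $\kappa_n=\|D_1^{-1}\|\eta_n=o_p(1)$. By (6), $T(0)=O_p(N^{-1/2})=o_p(r_n)$.

With probability tending to one, we thus have $\kappa_n\le1/2$ and $\|T(0)\|\le r_n/2$. Then $T$ is a contraction of $B_n$ into itself. It has exactly one fixed point $\widehat h$ there, which is measurable as the limit of the iterates of $T$ from $0$. Put $\widehat\beta=\beta+\widehat h$. Since
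$$\|\widehat h-T(0)\|=\|T(\widehat h)-T(0)\|\le\kappa_n\|\widehat h\|,$$
we get $\|\widehat h\|\le2\|T(0)\|$, and then
$$\|\widehat h-D_1^{-1}s(0)\|\le2\kappa_n\|T(0)\|=o_p(N^{-1/2}).$$
The theorem follows from (6) and Slutsky's lemma. ∎

### A.2 Proof of Proposition 1

Let $\Gamma_n=N^{-1}\sum_jx_jx_j^{\mathsf T}$. Since $0<\psi_j<1$, the Cauchy–Schwarz inequality gives $\|\mathbb EH(0)\,h\|\le L\,(q\,h^{\mathsf T}\Gamma_nh)^{1/2}$ for all $h$. Since $\mathbb EH(0)$ tends to an invertible matrix, the eigenvalues of $\Gamma_n$ are at least some $\gamma>0$ for large $n$.

The invertibility of $D_1$ also forces every $w_k\neq0$. With $V_i=I$, equation (2) is therefore equivalent to
$$\sum_jx_j\varphi_j(\varepsilon_j-x_j^{\mathsf T}h)=0.$$
This is the first-order condition for $\sum_j\psi_j(\varepsilon_j-x_j^{\mathsf T}h)(\varepsilon_j-x_j^{\mathsf T}h)^2$. For large $n$, that function is strictly convex and coercive, so there is exactly one solution $h$.

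Each $\varphi_j$ has slope at least $c_0=\min_k\min(\tau_k,1-\tau_k)$. At the solution,
$$c_0\gamma\|h\|^2\le\frac1N\sum_jx_j^{\mathsf T}h\,\big[\varphi_j(\varepsilon_j)-\varphi_j(\varepsilon_j-x_j^{\mathsf T}h)\big]=h^{\mathsf T}\frac1N\sum_jx_j\varphi_j(\varepsilon_j).$$
The last average is centered with variance $O(1/N)$. Hence $h=O_p(N^{-1/2})$. ∎

### A.3 Proof of Theorem 2

By A.1 and Proposition 1, with probability tending to one, $\kappa_n\le1/5$ and $\|\widehat h\|,\|h^{(0)}\|\le r_n/3$. We work on this event. For $h\in B_n$, the first bound in (5) shows that $H(h)$ is invertible, with $\|H(h)^{-1}\|\le\|D_1^{-1}\|/(1-\kappa_n)$. Since $s(\widehat h)=0$,
$$h+H(h)^{-1}s(h)-\widehat h=H(h)^{-1}\Big\{[H(h)-D_1](h-\widehat h)+\big[s(h)-s(\widehat h)+D_1(h-\widehat h)\big]\Big\}.$$
By (5), the norm of this vector is at most
$$\frac{2\kappa_n}{1-\kappa_n}\|h-\widehat h\|\le\frac12\|h-\widehat h\|.$$
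The closed ball with center $\widehat h$ and radius $2r_n/3$ contains $h^{(0)}$ and lies in $B_n$. By induction, all iterates stay in it and the bound applies at every step. ∎

### A.4 Proof of Theorem 3

We follow the usual treatment of nuisance parameters and sandwich estimators (Liang and Zeger, 1986; White, 1980). Let $\widehat z_j$ be $z_j$ computed with $\widehat V_i$. Under either condition, $\max_j\|\widehat z_j-z_j\|=o_p(1)$. Thus $\max_j\|\widehat z_j\|\le L+o_p(1)$, and $H(0)$ changes by $o_p(1)$. The inequalities of A.1 hold sample by sample, so it only remains to check that
$$N^{-1/2}\sum_j(\widehat z_j-z_j)\varphi_j(\varepsilon_j)=o_p(1). \tag{7}$$

Under **C1**, group the subjects that share a function $V_i(\cdot)$. Each coordinate of (7) is then a sum of a fixed number of products. In each product, one factor is an entry of $\widehat V_i^{-1}-V_i^{-1}$, which is $o_p(1)$. The other is $N^{-1/2}$ times a sum of independent centered variables with bounded variances, which is $O_p(1)$.

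Under **C2**, Taylor's formula gives products of the same kind, with the coordinates of $\widehat\theta-\theta_0$ as first factors. The remainder is at most a constant times $\|\widehat\theta-\theta_0\|^2N^{-1/2}\sum_j|\varepsilon_j|=o_p(1)$. This proves (7).

The first bound in (5) now gives $\widehat D_1\xrightarrow{p}D_1$. Since each $\varphi_j$ is 1-Lipschitz, $\|\widehat g_i-g_i\|\le\delta_n(1+\|\varepsilon_i\|)$ for some $\delta_n=o_p(1)$ that does not depend on $i$. Hence $N^{-1}\sum_i\|\widehat g_i-g_i\|^2\xrightarrow{p}0$. The matrices $g_ig_i^{\mathsf T}$ are independent and bounded in $L^{1+\nu/2}$, so the weak law of large numbers gives $N^{-1}\sum_ig_ig_i^{\mathsf T}\xrightarrow{p}D_0$. The Cauchy–Schwarz inequality yields $\widehat D_0\xrightarrow{p}D_0$. ∎

### A.5 Proof of Theorem 4

Fix a level $\tau=\tau_k\ne1/2$ and drop the index $k$. Let $v_{it}\ge c$ be the entries of $V_{i\tau}^{-1}\mathbf 1$. Put $e_{it}=\sqrt N\varepsilon_{it}$ and $u_n=\sqrt N(\widetilde\beta_\tau-\beta_\tau)$. From $\varphi_\tau(e)=(1-\tau)e+(2\tau-1)e^+$, we obtain
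$$\varphi_\tau(e-a)=\varphi_\tau(e)-\psi_\tau(e)a+(2\tau-1)f(e,a),\qquad 
f(e,a)=\begin{cases}(a-e)^+,&e>0,\\ (e-a)^+,&e\le0.\end{cases}$$
By the positive homogeneity of $\varphi_\tau$, the intercept equation of (2) at level $\tau$ reads
$$(2\tau-1)R_n=d_n^{\mathsf T}u_n-Z_n,$$
where
$$R_n=\frac1N\sum_{i,t}v_{it}f(e_{it},x_{it}^{\mathsf T}u_n),\quad 
d_n=\frac1N\sum_{i,t}v_{it}\psi_\tau(\varepsilon_{it})x_{it},\quad 
Z_n=\frac1{\sqrt N}\sum_{i,t}v_{it}\varphi_\tau(\varepsilon_{it}).$$

The limits of $H(0)$ and $\sqrt Ns(0)$ in A.1 did not use **B4**. They show that $d_n$ converges in probability to a constant and that $Z_n$ has a centered normal limit. The pair $(u_n,Z_n)$ is tight. Along any subsequence on which it converges in law, $R_n$ converges in law to a variable with mean zero. Since $R_n\ge0$, that variable is zero. Thus $R_n\xrightarrow{p}0$.

Fix $K>0$ and let $F_n=N^{-1}\#\{(i,t):0<e_{it}\le K\}$, whose variance is $O(1/N)$. Let $\iota=(1,0,\dots,0)^{\mathsf T}$. The probability of the event $\|u_n-(K+2)\iota\|<1/M$ has a positive limit. On this event, every $x_{it}^{\mathsf T}u_n$ exceeds $K+1$, so $R_n\ge cF_n$ and
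$$\mathbb EF_n\le R_n/c+|F_n-\mathbb EF_n|.$$
The left side is nonrandom and the right side is $o_p(1)$. Hence $\mathbb EF_n\to0$.

The same argument with $-(K+2)\iota$ handles the errors with $-K\le e_{it}\le0$. Summing over the levels gives **B4**. ∎

## References

Arcones, M. A. (2000). M-estimators converging to a stable limit. *Journal of Multivariate Analysis*, 74:193–221.

Barry, A., Oualkacha, K., and Charpentier, A. (2018). A new GEE method to account for heteroscedasticity, using asymmetric least-square regressions. arXiv:1810.09214.

He, X. and Shao, Q.-M. (1996). A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs. *Annals of Statistics*, 24:2608–2630.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Holzmann, H. and Klar, B. (2016). Expectile asymptotics. *Electronic Journal of Statistics*, 10:2355–2371. arXiv:1509.06866.

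Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1:221–233.

Jacod, J. and Sørensen, M. (2018). A review of asymptotic theory of estimating functions. *Statistical Inference for Stochastic Processes*, 21:415–434. arXiv:1711.10900.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, 73:13–22.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica*, 48:817–838.

Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. *Journal of Multivariate Analysis*, 65:245–260.
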